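# The Exact Price of an Unknown Normalizing Constant in Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an anytime-valid goodness-of-fit test can gather evidence against an unnormalized model $P$ when it may evaluate the model $b$ times per observation. If the unnormalized density can be evaluated, the optimal growth rate under an alternative $Q$ with finite divergence is
$$\mathrm{KL}(Q\|P)-\min\{\mathrm{KL}(R\|P):\mathrm{TV}(Q,R)\le b/2\}.$$
The rate of the likelihood ratio is therefore reached if and only if $b\ge 2\,\mathrm{TV}(Q,P)$. If only the score can be evaluated and a bound on it is known, we obtain a second exact formula, whose threshold is a Wasserstein cost. Without such a bound, no score-based test has power above its level against any density. For each kind of access, one test supermartingale attains the optimum for every model and every alternative. The converse covers all adaptive procedures at all sample sizes. For density evaluations, the result extends to exponential families, and it survives polynomial smoothness bounds for up to $d^{d/2}$ observations in dimension $d$.

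## 1 INTRODUCTION

Energy-based models and Bayesian posteriors are specified by a density proportional to $e^u$, where $u$ can be evaluated but $\int e^u$ cannot. Checking such a model $P$ against data $X_1,X_2,\ldots\sim Q$ means testing $H_0:Q=P$. Two resources are spent in doing so: observations and evaluations of the model. When an evaluation involves a large network or a numerical solver, the second can be the scarcer one.

Martinez-Taboada and Ramdas (2025) gave an anytime-valid test for this problem based on the kernelized Stein discrepancy (KSD). It evaluates the score once per observation and needs a global bound on the Stein kernel, derived separately for each model. Under moment conditions its wealth grows exponentially. If the normalizing constant were known, the best exponent would be $\mathrm{KL}(Q\|P)$. Their work leaves open how much of that exponent must be lost without the constant, and whether a global bound is needed at all.

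We answer both questions by computing the optimal exponent for every evaluation budget.

- **Density evaluations:** No bound on the model is needed. The exponent $\mathrm{KL}(Q\|P)$ costs exactly $2\,\mathrm{TV}(Q,P)$ evaluations per observation, so two always suffice. With a smaller budget $b$, the exponent is the largest decrease in divergence obtainable by relocating a fraction $b/2$ of the data.
- **Score evaluations:** A global bound is indispensable. Given one, the exponent $\mathrm{KL}(Q\|P)$ costs exactly an optimal transport cost from $Q$ to $P$, in a geometry set by the bound. We also find the exponent at every smaller budget.

Sections 2 and 3 review earlier work and fix the setting. Section 4 constructs the test and states its optimality. Section 5 expresses the optimal rate as a transport problem and gives examples, and Section 6 concludes. Proofs appear in Appendix A.

## 2 RELATED WORK

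We work in the framework of testing by betting (Ramdas et al., 2023). Ram and Ramdas (2026) characterize the best growth rate against a general null as a limit of max-min values. Degenne and Serré (2026) extend this to a choice among finitely many data sources, in the tradition of Chernoff (1959). Ramdas (2026) attains such rates simultaneously through countable families of bets, a device we also use. Saha and Ramdas (2026) find optimal e-variables under privacy, quantization and boundedness constraints. These works do not charge for evaluating the null.

For unnormalized models, batch KSD tests are due to Liu et al. (2016) and Chwialkowski et al. (2016). The work closest to ours, besides the sequential KSD, is that of Dombowsky et al. (2026). They normalize a likelihood ratio with exchangeable MCMC draws. As the number of draws tends to infinity, their loss in e-power is the divergence from $P$ of the data after some steps of the chain. This anticipates the difference of divergences in our formula. They do not treat optimality under a finite budget, and we know of no earlier converse of this kind. Cortinovis et al. (2026) assume an exact simulator of the null.

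Several of our ingredients are classical. Our payoffs are ratios of the type in Hastings (1970), which also underlie Jarzynski (2002) and Møller et al. (2006). We convert scores into density ratios with the Poisson estimator (Beskos et al., 2006). Random local perturbations are standard in testing lower bounds (Ingster and Suslina, 2003), although ours must also deceive a noiseless oracle. Corollary 1 is in the spirit of Bahadur and Savage (1956), Jacob and Thiery (2015), and Shah and Peters (2020).

## 3 BACKGROUND

### 3.1 Access to an Unnormalized Model

A *model* is a $C^\infty$ function $u:\mathbb R^d\to\mathbb R$ with $\int e^u<\infty$. We write $P_v$ for the law with density proportional to $e^v$, and set $P=P_u$. The observations are i.i.d. from an arbitrary Borel law $Q$, and $\mathrm{TV}(Q,R)=\sup_A|Q(A)-R(A)|$. The statistician knows that $u$ lies in a class $\mathcal U$, and learns more only through queries.

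**Density access:** A query at $y$ returns $u(y)$. The class $\mathcal U$ contains all models.

**Score access:** A query at $y$ returns $\nabla u(y)$. The statistician holds a *certificate* $(u_0,L)$, with $u_0$ smooth, $L$ continuous and $\inf L>0$. The class $\mathcal U$ contains the models satisfying
$$\|\nabla u(x)-\nabla u_0(x)\|\le L(x)\quad\text{for all }x.$$
Let $d_L(x,y)$ be the infimum of $\int_0^1L(\gamma)\|\dot\gamma\|$ over piecewise affine paths $\gamma$ from $x$ to $y$. The certificate guarantees
$$u(x)-u(y)\le \ell(x,y):=d_L(x,y)+u_0(x)-u_0(y).$$

All our converses remain true if a query also returns every higher derivative of $u$.

### 3.2 Testing by Betting

A *procedure* is a measurable randomized algorithm. At each step it reads an observation, queries a point of its choice, or halts with an output $E\in[0,\infty)$. Let $N$ and $M$ count its observations and queries, and set $E=0$ if it never halts. We write $\mathbb E^u_Q$ for expectation when the data follow $Q$ and the queries are answered by $u$. The procedure is *valid* if
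$$\mathbb E^u_{P_u}[E]\le1\quad\text{for all }u\in\mathcal U.$$
A level-$\alpha$ sequential test is a valid procedure that outputs $1/\alpha$ when it halts, which is when it rejects.

A wealth process $(\mathcal K_t)$ has *budget* $b>0$ if it uses at most $bt$ queries in its first $t$ rounds. It is valid if each $\mathcal K_t$ is. It is a *test supermartingale* if, under the null, it is a nonnegative supermartingale starting at one. In that case Ville's inequality shows that $\tau_\alpha=\min\{t:\mathcal K_t\ge1/\alpha\}$ is a level-$\alpha$ test.

The sequential KSD is an example with score access and $b=1$, whenever its kernel bound is computed from a certificate.

## 4 OPTIMAL GOODNESS-OF-FIT BY BETTING

Each kind of access determines a cost $c$ and a function $\theta$:

| Access | $c(x,y)$ | $\theta(\Delta)$ |
|---|---|---|
| Density | $2\cdot\mathbf 1\{x\ne y\}$ | $\Delta$ |
| Score | $\ell(x,y)-u(x)+u(y)$ | $1-e^{-\Delta}$ |

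Both costs are nonnegative, vanish on the diagonal and satisfy the triangle inequality.

**Definition 1 (Optimal rate).** A measurable $f$ and a number $\Delta\ge0$ are *admissible* if $\int e^{u+f}<\infty$ and
$$f(x)-f(y)\le\theta(\Delta)\,c(x,y)\quad\text{for all }x,y.\tag{1}$$
We define
$$G(b)=\inf_{(f,\Delta)\text{ admissible}}\big\{\mathrm{KL}(Q\|P_{u+f})+b\Delta\big\}.$$

Informally, the law $P_{u+f}$ can be imitated by a random model that gives the same answer as $u$ to each query with probability about $e^{-\Delta}$ or more. A valid test has to rule out this explanation of the data. Each observation supplies $\mathrm{KL}(Q\|P_{u+f})$ units of evidence against it, and each query supplies at most $\Delta$.

### 4.1 Simple Null Hypothesis

Our bets move the observation and pay the Metropolis–Hastings ratio of the move.

**Definition 2 (Transport bet).** Split a box $B_m=[-m,m)^d$, $m\in\mathbb N$, into congruent dyadic cubes $C_i$ with centers $x_i$. Fix stochastic matrices $F$ and $\tilde F$. If $X\notin B_m$, the payoff is $S=1$. If $X\in C_i$, draw $j$ from row $i$ of $F$ and pay $S=(\tilde F_{ji}/F_{ij})\,\hat e$, with $\hat e$ as follows.

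*Density access.* Take $\hat e=\exp\{u(X+x_j-x_i)-u(X)\}$. This needs two queries if $j\ne i$, and none otherwise.

*Score access.* Fix $\eta>0$ such that $\ell(x,y)\le\eta$ whenever $x$ and $y$ share a cube. For each $(i,j)$, fix a piecewise affine path $\gamma$ from $x_i$ to $x_j$ and a positive step function $\lambda$ on $[0,1]$. Put
$$\rho=\eta+L(\gamma)\|\dot\gamma\|+\langle\nabla(u-u_0)(\gamma),\dot\gamma\rangle\ge\eta,\qquad \ell_\gamma=\int_0^1L(\gamma)\|\dot\gamma\|+u_0(x_i)-u_0(x_j).$$
Draw a Poisson process $\Pi$ with intensity $\lambda$, query $\gamma(s)$ for each $s\in\Pi$, and take
$$\hat e=\exp\Big(\int_0^1\lambda-\ell_\gamma-3\eta\Big)\prod_{s\in\Pi}\frac{\rho(s)}{\lambda(s)}.$$

**Definition 3 (Guarded bet).** Fix a transport bet, an integer $J\ge2$ and $\omega\in(0,1)$. With probability $1-\omega$, pay 1 without querying. Otherwise pay $1/J+(1-1/J)\min(S,J)$. If $S$ would need more than $J$ queries, make none and replace $S$ by 0.

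Guarded bets with rational parameters form a countable family that does not depend on $u$ or $Q$. List them so that bet $k$ has $J\le k$, filling gaps with the constant payoff 1. Bet 1 is the constant payoff.

**Algorithm 1 (Sequential transport test).** Start with $\mathcal K_0=1$. In epoch $k=1,2,\ldots$:

1. Let $\lceil3k^7/b\rceil$ rounds pass without querying or betting.
2. For each $j\le k$, run bet $j$ on $k^5$ new observations without staking. Record its average log payoff $\hat\mu_j$ and its average number of queries $\hat\kappa_j$.
3. Select $j\le k$ maximizing $\hat\mu_j$ subject to $\hat\kappa_j\le b-1/k$. If there is none, select $j=1$.
4. For $k^8$ rounds, multiply the wealth by the payoff of the selected bet. Sit out round $t$ if fewer than $k$ of the $bt$ allowed queries remain.

**Theorem 1 (Validity and e-power).** *Fix either kind of access and $b>0$. Algorithm 1 has budget $b$, and its wealth is a test supermartingale for every $u\in\mathcal U$. For every $u\in\mathcal U$ and every $Q\ne P_u$, we have $G(b)\in(0,\infty]$ and*
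$$\lim_{t\to\infty}\frac{\log\mathcal K_t}{t}=G(b)\ \text{ a.s.},\qquad\lim_{\alpha\to0}\frac{\mathbb E^u_Q[\tau_\alpha]}{\log(1/\alpha)}=\frac1{G(b)}.$$

No condition on the moments, smoothness or support of $Q$ is involved. The next theorem shows that nothing does better, not even a procedure designed for one particular pair $(u,Q)$.

**Theorem 2 (Optimality).** *Fix either kind of access, $u\in\mathcal U$ and $Q$.*

*(i) Suppose that a valid procedure halts almost surely, with $0<\mathbb E^u_Q[N]<\infty$ and $\mathbb E^u_Q[M]\le b\,\mathbb E^u_Q[N]$. Then*
$$\mathbb E^u_Q[\log E]\le G(b)\,\mathbb E^u_Q[N].$$
*If it is a level-$\alpha$ test, then $\mathbb E^u_Q[N]\ge\log(1/\alpha)/G(b)$.*

*(ii) Every valid wealth process with budget $b$ satisfies $\limsup_t t^{-1}\log\mathcal K_t\le G(b)$ almost surely.*

The same argument shows that a score-based test needs global information about the model.

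**Corollary 1 (No power without a certificate).** *Suppose that queries return the score and that a procedure is valid for all models. Then $\mathbb E^u_Q[E]\le1$ for every model $u$ and every $Q$ with a density. In particular, a level-$\alpha$ test rejects with probability at most $\alpha$, however many observations and queries it uses.*

This includes batch tests. At any sample size where a bootstrapped KSD test has power above $\alpha$ against some density, its type I error exceeds $\alpha$ for some smooth model.

### 4.2 Composite Null Hypothesis

Consider models $u_\vartheta=u+\langle\vartheta,T\rangle$, where $u$ and $T$ are smooth and $\vartheta$ ranges over a known compact convex set $\Theta\subset\mathbb R^{d'}$. A query returns $(u(y),T(y))$. Validity is required under every $P_{u_\vartheta}$, for all such families. Let $G_\vartheta$ be the rate of $u_\vartheta$ under density access.

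The queries of a bet do not depend on $\vartheta$, so one run yields its payoff for all $\vartheta$. We run Algorithm 1 with $\min_\vartheta\hat\mu_j(\vartheta)$ in place of $\hat\mu_j$. Following Martinez-Taboada and Ramdas (2025), we report $\mathcal K^C_t=\min_\vartheta\mathcal K^\vartheta_t$.

**Theorem 3 (Exponential families).** *The process $\mathcal K^C_t$ has budget $b$ and is dominated by a test supermartingale under each null. For every $Q$,*
$$\lim_{t\to\infty}\frac{\log\mathcal K^C_t}{t}=\inf_{\vartheta\in\Theta}G_\vartheta(b)\quad\text{a.s.},$$
*and no valid process with budget $b$ grows faster. For $b\ge2$ this rate equals $\inf_\vartheta\mathrm{KL}(Q\|P_{u_\vartheta})$.*

### 4.3 Smooth Models in High Dimension

The proof of Theorem 2 uses models that oscillate on arbitrarily fine scales. One might hope to beat $G(b)$ by assuming bounds on derivatives. Under density access, bounds of the following polynomial size do not help until the sample size is superexponential in the dimension.

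**Theorem 4 (Persistence under smoothness).** *Fix $b,\varepsilon,H>0$. There are constants $c_0,c_1,\ldots$, depending only on $(b,\varepsilon,H)$, with the following property. Let $P=P_u$ and $Q$ have densities bounded by $\Lambda^d$, let $\log(dQ/dP)$ be $\Lambda$-Lipschitz, and let $\mathrm{KL}(Q\|P)\le H$.*

*Consider a procedure with density access that halts with $N=n\le d^{d/2}$ and has $\mathbb E^u_Q[M]\le bn$. Require validity only for the models $u+\varphi$ in which every partial derivative of $\varphi$ of order $r\ge0$ is bounded by $c_r(\Lambda d^{3/2})^r$. Then*
$$\mathbb E^u_Q[\log E]\le n\,(G(b)+\varepsilon).$$

This is sharp at every such $n$. By Proposition 4 in the appendix, repeating one bet suited to $(P,Q)$ earns at least $n(G(b)-\varepsilon)$, with fewer than $bn$ expected queries.

## 5 DERIVATION OF THE OPTIMAL RATE

### 5.1 A General Formula

Let $W(Q,R)$ be the infimum of $\mathbb E[c(X,Y)]$ over couplings of $X\sim Q$ and $Y\sim R$. Under density access, $W=2\,\mathrm{TV}$. Define
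$$\psi_b(z)=\sup_{\Delta\ge0}\{\theta(\Delta)z-b\Delta\}.$$
This vanishes for $z\le b$. For $z>b$, it equals $\infty$ under density access and $z-b-b\log(z/b)$ under score access.

**Theorem 5 (Transport formula).** *If $\mathrm{KL}(Q\|P)<\infty$, then*
$$G(b)=\max_R\big\{\mathrm{KL}(Q\|P)-\mathrm{KL}(R\|P)-\psi_b(W(Q,R))\big\}.\tag{2}$$
*Consequently, $G(b)=\mathrm{KL}(Q\|P)$ if and only if $b\ge b^*:=W(Q,P)$.*

Thus a test earns as much evidence as it could remove divergence by transporting the data toward the model, less a penalty for transport beyond its budget.

Stein payoffs are the infinitesimal form of such moves. The map $x\mapsto x+sh(x)$ has ratio $e^{u(x+sh(x))-u(x)}\det(I+s\nabla h(x))$. Its derivative at $s=0$ is the Stein operator $\langle\nabla u,h\rangle+\operatorname{div}h$, as in Liu and Wang (2016).

### 5.2 Specific Examples

**Density access below the threshold:** Let $\mathrm{KL}(Q\|P)<\infty$ and $b<b^*$. Define $dR/dP$ by clipping $dQ/dP$ to an interval $[a_1,a_2]$, chosen so that mass $b/2$ is removed above and mass $b/2$ is added below. This is the censored ratio of Huber (1965). With $f=\log(dR/dP)$ and $\Delta=\frac12\log(a_2/a_1)$, we have $\int f\,d(Q-R)=b\Delta$. Hence
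$$\mathrm{KL}(Q\|P_{u+f})+b\Delta=\mathrm{KL}(Q\|P)-\mathrm{KL}(R\|P),$$
so this $R$ is optimal in (2).

**Gaussian distribution:** Let $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(v,I_d)$. Under density access, $b^*=4\Phi(\|v\|/2)-2$. For $\|v\|=1/2$, this is about $0.39$ evaluations per observation.

Under score access with $u_0=-\|x\|^2/2$ and constant $L$, we have $c(x,y)=L\|x-y\|$. If the mean of $R$ is at distance $s$ from $v$, then $W(Q,R)\ge Ls$ and $\mathrm{KL}(R\|P)\ge(\|v\|-s)^2/2$. Translates of $Q$ toward the origin give equality in both. Therefore
$$G(b)=\max_{0\le s\le\|v\|}\big\{s\|v\|-s^2/2-\psi_b(Ls)\big\},\qquad b^*=L\|v\|.$$
Here a certificate that is twice as loose doubles the budget needed for the full rate.

**Restricted Boltzmann machine:** The Gaussian–Bernoulli model has score $a-x+\frac12B\phi(x)$, with visible bias $a$, weight matrix $B\ne0$ and $\phi(x)\in[-1,1]^{d_h}$. A certificate is $u_0=\langle a,x\rangle-\|x\|^2/2$ and $L=\frac12\|B\|_{op}\sqrt{d_h}$. Since $c(x,y)\le2L\|x-y\|$,
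$$b^*\le\|B\|_{op}\sqrt{d_h}\;W_1(Q,P),$$
where $W_1$ is the Euclidean Wasserstein distance.

## 6 CONCLUSION

We have found the exact trade-off between observations and model evaluations in sequential goodness-of-fit testing. An unknown normalizing constant costs no evidence, to first order, exactly when the budget covers the transport of the alternative to the null.

Algorithm 1 establishes attainability and is not meant for practice, since the time it needs to find a good bet has no uniform bound. Any predictable choice of transport bets is valid, so efficient learning of these bets is a natural next step. We have not proved analogues of Theorems 3 and 4 for score access.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68.

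Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*, 30.

Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Cortinovis, S., Battaglia, L., and Caron, F. (2026). SLICE: Sequential likelihood-free inference via conformal e-values. arXiv:2610.13855.

Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57.

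Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.*, 43.

Jarzynski, C. (2002). Targeted free energy perturbation. *Phys. Rev. E*, 65.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Liu, Q., Lee, J. D., and Jordan, M. I. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Liu, Q. and Wang, D. (2016). Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*.

Martinez-Taboada, D. and Ramdas, A. (2025). Sequential kernelized Stein discrepancy. *AISTATS*. arXiv:2409.17505.

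Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 93.

Ram, A. and Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Ramdas, A., Grünwald, P., Vovk, V., and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statist. Sci.*, 38.

Saha, A. and Ramdas, A. (2026). Optimal e-variables under constraints. arXiv:2604.21680.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

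## A PROOFS

### A.1 Notation

For each $m$ with $Q(B_m)>0$, split $B_m$ into congruent dyadic cubes $C_i$ of diameter at most $1/m$, with centers $x_i$. Take them so small that $u$ oscillates by at most $1/m$ on each. Under score access, also require $\ell\le1/m$ within each cube.

Let $Q_m$ and $P_m$ put masses $q_i=Q(C_i)/Q(B_m)$ and $p_i\propto e^{u(x_i)}$ on the centers. Then $Q_m\to Q$ and $P_m\to P$ weakly. Define
$$V_m=\max_R\big\{\mathrm{KL}(Q_m\|P_m)-\mathrm{KL}(R\|P_m)-\psi_b(W(Q_m,R))\big\},$$
where $R$ ranges over laws on the centers. Taking $R=Q_m$ shows that $V_m\ge0$.

Products containing $E$ are zero when the procedure does not halt.

### A.2 Preliminary Results

We use the following standard facts.

**(F1)** On a Polish space, KL is jointly lower semicontinuous under weak convergence. Also, $\int f\,dR\le\mathrm{KL}(R\|P)+\log\int e^f\,dP$ whenever the left side is defined, with equality for $R\propto e^fP$ (Dupuis and Ellis, 1997, Section 1.4).

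**(F2)** For a lower semicontinuous cost $c\ge0$, $W$ is jointly lower semicontinuous under weak convergence. On a finite set, if $c$ vanishes on the diagonal and satisfies the triangle inequality, then $W(Q,R)$ is the maximum of $\int f\,d(Q-R)$ subject to $f(x)-f(y)\le c(x,y)$ (Villani, 2009, Chapters 4–5).

**(F3)** Let a continuous function be concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then the maximum over the first and the infimum over the second commute (Sion, 1958).

**(F4)** For i.i.d. variables in an interval of length $k$, the probability that one of the first $n$ centered partial sums exceeds $z>0$ is at most $e^{-2z^2/(nk^2)}$ (Hoeffding, 1963). On a class of sets of VC dimension at most $v$, the largest error of the empirical probabilities exceeds $z$ with probability at most $8(n+1)^ve^{-nz^2/32}$ (Devroye et al., 1996, Chapters 12–13).

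**(F5)** For a Poisson process $\Pi$ with finite intensity $\lambda$ and a bounded function $h$, we have $\mathbb E\sum_\Pi h=\int\lambda h$ and $\mathbb E\prod_\Pi h=\exp\int\lambda(h-1)$ (Kingman, 1993, Chapter 3).

### A.3 Auxiliary Results

The converses rest on a change of model. Let $u'$ be a random model, independent of the data and the algorithm, such that the procedure is valid for each realization of $u'$. Run the procedure with oracle $u$. Let $\mathcal A$ be the event that $u'$ would have answered all its queries identically. For a law $P'$ with positive density, put
$$\Xi=\mathbb E_{u'}\Big[\mathbf 1_{\mathcal A}\prod_{i\le N}\frac{dP_{u'}}{dP'}(X_i)\Big],$$
where the average is over $u'$ alone. Then
$$\mathbb E^u_{P'}[E\,\Xi]\le1.\tag{3}$$

To see this, note that the runs with $u$ and $u'$ coincide on $\mathcal A$, so $\mathbb E^u_{P_{u'}}[E\mathbf 1_{\mathcal A}]\le1$. A run that halts with $N=n$ depends on the data only through $X_1,\ldots,X_n$. Change measure on each such event, sum over $n$, and average over $u'$.

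For density access we use the following random model. Fix $\eta\in(0,1)$, a grid of congruent cubes $C$ covering $\mathbb R^d$ with $P(C)\le\delta$, and numbers $|f_C|\le\Delta$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and vanish near the faces of the cubes. Draw independently
$$\zeta_C=\begin{cases}1&\text{with probability }\beta_C:=(1-\eta)\min(1,e^{f_C}),\\ (e^{f_C}-\beta_C)/(1-\beta_C)&\text{otherwise.}\end{cases}$$
Then $\mathbb E\zeta_C=e^{f_C}$ and $\eta e^{-\Delta}\le\zeta_C\le e^\Delta/\eta$. On $C$, set $\xi=1-\chi+\chi\zeta_C$. Finally, put $u'=u+\log\xi$, $\bar\xi=\mathbb E\xi$ and $\bar P=P_{u+\log\bar\xi}$.

**Proposition 1.** *Let $I$ count the pairs $i<j\le N$ for which $X_i$ and $X_j$ share a cube. For this $u'$ and $P'=\bar P$, every halting run satisfies*
$$-\log\Xi\le M\Big(\Delta+\log\frac1{1-\eta}\Big)+\Delta I+\frac{N(N+M)\,\delta e^{2\Delta}}{\eta}.$$

*Proof.* Let $\mathcal C$ be the set of cubes containing a query. If $\zeta_C=1$ for all $C\in\mathcal C$, then $u'=u$ near every query. Hence $\Xi\ge\mathbb E[Y(\bar Z/Z)^N]$, where
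$$Y=\mathbf 1\{\zeta_C=1\text{ for all }C\in\mathcal C\}\prod_{i\le N}\frac{\xi(X_i)}{\bar\xi(X_i)},\qquad Z=\int\xi\,dP,\qquad\bar Z=\mathbb EZ\ge e^{-\Delta}.$$

The variable $Y$ factorizes over cubes. For a cube outside $\mathcal C$, its factor is a product of nonnegative nondecreasing functions of $\zeta_C$, each with mean one. By Chebyshev's association inequality, this factor has mean at least one. For a cube in $\mathcal C$ holding $n_C$ observations, the factor has mean at least
$$\beta_C\,e^{-n_C\max(f_C,0)}\ge(1-\eta)\,e^{-\Delta}\,e^{-\Delta(n_C-1)_+}.$$
Since $|\mathcal C|\le M$ and $\sum_C(n_C-1)_+\le I$, we obtain $\mathbb EY\ge(1-\eta)^Me^{-\Delta M-\Delta I}$.

Reweighting by $Y/\mathbb EY$ changes the law of at most $N+M$ of the variables $\zeta_C$. The reweighted mean of $Z$ is therefore at most $\bar Z+(N+M)\delta e^\Delta/\eta$. Jensen's inequality gives
$$\mathbb E[Y(\bar Z/Z)^N]\ge\mathbb EY\cdot\big(1+(N+M)\delta e^{2\Delta}/\eta\big)^{-N},$$
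and the claim follows. ∎

**Proposition 2.** *Let $(f,\Delta)$ be admissible. If a procedure is valid for all $u'\in\mathcal U$ with $u'-u$ bounded, then*
$$\mathbb E^u_{P_{u+f}}\big[E\,e^{-\Delta M}\big]\le1.\tag{4}$$

*Proof. Density access:* Shift $f$ so that $|f|\le\Delta$. Apply Proposition 1 to the dyadic grid of side $2^{-k}$. Let $f_C$ be the average of $f$ on $C$, and let $\chi=1$ on all but a fraction $2^{-k}$ of each cube.

As $k\to\infty$, Lebesgue differentiation and the Borel–Cantelli lemma give $\bar\xi\to e^f$ almost everywhere, and the convergence is bounded. Thus $d\bar P/dP_{u+f}\to1$ almost everywhere. Also $\delta=\sup_CP(C)\to0$. The observations are almost surely distinct, so $I=0$ eventually. With $P'=P_{u+f}$, it follows that
$$\liminf_k\Xi\ge(1-\eta)^Me^{-\Delta M}.$$
Apply Fatou's lemma in (3), and then let $\eta\to0$.

*Score access, smooth bounded tilts:* Write $\theta=1-e^{-\Delta}$. If $\theta=0$, then $f$ is constant and (4) is validity at $u$. So let $\theta>0$, and suppose first that $f=\theta g$, where
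$$g\text{ is smooth and bounded,}\qquad\|\nabla(u+g-u_0)\|\le L.\tag{5}$$
Let $\chi_k:\mathbb R\to[0,1]$ be smooth, vanish near $k^{-1}\mathbb Z$, and have average at least $1-1/k$ on each interval $[j/k,(j+1)/k]$. With independent Bernoulli($\theta$) variables $\zeta_j$, define
$$\phi_k(z)=\int_0^z\zeta_{\lfloor ks\rfloor}\,\chi_k(s)\,ds,\qquad u'=u+\phi_k\circ g.$$
Since $0\le\phi_k'\le1$, the vector $\nabla u'$ is a convex combination of $\nabla u$ and $\nabla(u+g)$. Hence $u'\in\mathcal U$, and $u'-u$ is bounded.

If $\zeta_{\lfloor kg(y)\rfloor}=0$, then $u'-u$ is constant near $y$. For any given run, $\mathcal A$ therefore has probability at least $(1-\theta)^M=e^{-\Delta M}$.

For each $z$, the mean of $\phi_k(z)$ tends to $\theta z$ and its variance tends to zero. As $\phi_k$ is 1-Lipschitz, the convergence is uniform on the range of $g$, in probability. So $dP_{u'}/dP_{u+f}\to1$ uniformly, in probability. It follows that $\liminf_k\Xi\ge e^{-\Delta M}$, and Fatou's lemma in (3) gives (4).

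*Score access, general tilts:* By Fatou's lemma, (4) is preserved when the density of the data converges almost everywhere, with $\Delta$ fixed. It thus suffices to approximate $f$.

By (1), the function $w=u-u_0+f/\theta$ is 1-Lipschitz for $d_L$. Clip $w$ between $\pm(n-d_L(0,\cdot))_+$. The result is still 1-Lipschitz for $d_L$, and it has compact support because $\inf L>0$. Its gradient has norm at most $L$ almost everywhere. Mollify it and multiply by a constant slightly below one. Since $L$ is continuous and positive, this produces smooth $w_n$ with $\|\nabla w_n\|\le L$ and $w_n\to w$ pointwise.

Let $\sigma_J$ be smooth and bounded, equal to the identity on $[-J,J]$, with $0\le\sigma_J'\le1$. By convexity, $g=\sigma_J(w_n-u+u_0)$ satisfies (5). Let $n\to\infty$ and then $J\to\infty$. The normalizing constants converge by dominated convergence, using $e^{u+\theta\sigma_J(f/\theta)}\le e^u+e^{u+f}$ for the second limit. Hence the densities converge to that of $P_{u+f}$. ∎

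The next two results show that transport bets reach the rate $G(b)$.

**Proposition 3.** $\liminf_mV_m\ge G(b)$.

*Proof.* By (F2), $\psi_b(W(Q_m,R))$ is the supremum of $\int f\,d(Q_m-R)-b\Delta$ over the pairs $(f,\Delta)$ satisfying (1) on the centers. These pairs form a convex set, since $\theta$ is concave and $c\ge0$. By (F3) and (F1),
$$V_m=\inf_{(f,\Delta)}\big\{\mathrm{KL}(Q_m\|P_m^f)+b\Delta\big\},\qquad P_m^f\propto e^fP_m.$$

Assume that $V=\liminf_m V_m$ is finite. Pass to a subsequence with $V_m\to V$, with pairs $(f_m,\Delta_m)$ within $1/m$ of the infimum, and with $\Delta_m\to\Delta$. Put
$$\nu_m=\sum_i\operatorname{vol}(C_i)\,e^{u(x_i)+f_m(x_i)}\,\delta_{x_i}.$$
We claim that, after adding constants to the $f_m$, a further subsequence converges vaguely to $e^{u+f}dx$, where $(f,\Delta)$ satisfies (1).

- Under density access, arrange $|f_m|\le\Delta_m$. The $\nu_m$ are then locally bounded, and any vague limit lies between $e^{u-\Delta}dx$ and $e^{u+\Delta}dx$.
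- Under score access, extend $f_m$ by $f_m(x)=\min_j\{f_m(x_j)+\theta(\Delta_m)c(x,x_j)\}$. The triangle inequality shows that (1) holds on $\mathbb R^d$. Arrange $f_m(0)=0$. The Arzelà–Ascoli theorem gives a locally uniform limit $f$, and the Riemann sums converge.

Now $P_m^{f_m}=z_m\nu_m$ for a bounded sequence $z_m$, which we may assume converges to some $z$. On the one-point compactification of $\mathbb R^d$, these laws converge weakly to a law $\nu$ whose restriction to $\mathbb R^d$ is $ze^{u+f}dx$. By (F1),
$$\mathrm{KL}(Q\|\nu)+b\Delta\le V.$$
This forces $z>0$. Hence $\int e^{u+f}\le1/z$, so $(f,\Delta)$ is admissible and $\nu\le P_{u+f}$ on $\mathbb R^d$. Therefore $\mathrm{KL}(Q\|P_{u+f})\le\mathrm{KL}(Q\|\nu)$, and $G(b)\le V$. ∎

**Proposition 4.** *Every guarded bet has mean payoff at most one under the null. Let $\mu_j$ and $\kappa_j$ be the mean log payoff and the mean number of queries of bet $j$ under $Q$. Then*
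$$\sup\{\mu_j:\kappa_j<b\}\ge G(b).$$

*Proof. Validity:* Under score access, $\int\rho=\eta+\ell_\gamma+u(x_j)-u(x_i)$. Given $(i,j)$, (F5) yields
$$\mathbb E\hat e=e^{u(x_j)-u(x_i)-2\eta}\le P(C_j)/P(C_i),$$
$$\mathbb E\log\hat e=u(x_j)-u(x_i)-2\eta-\int_0^1\Big(\rho-\lambda-\lambda\log\frac\rho\lambda\Big).\tag{6}$$
Under density access, a translation shows that the null mean of $\hat e$ given $(i,j)$ equals $P(C_j)/P(C_i)$. In both cases,
$$\mathbb E_P[S]\le P(B_m^c)+\sum_{i,j}\tilde F_{ji}P(C_j)=1.$$
Guarding preserves this bound.

*Growth:* Let $R=(r_j)$ attain $V_m$, and let $\pi$ be an optimal coupling of $Q_m$ and $R$. Set $F_{ij}=\pi_{ij}/q_i$ and $\tilde F_{ji}=\pi_{ij}/r_j$, filling undefined rows arbitrarily. Given $X\in B_m$, the pair $(i,j)$ has law $\pi$, and
$$\sum_{i,j}\pi_{ij}\Big[\log\frac{\tilde F_{ji}}{F_{ij}}+u(x_j)-u(x_i)\Big]=\mathrm{KL}(Q_m\|P_m)-\mathrm{KL}(R\|P_m).\tag{7}$$
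We first work conditionally on $X\in B_m$.

Under density access, the mean number of queries is $W(Q_m,R)\le b$. By (7), the mean log payoff is at least $V_m-2/m$.

Under score access, take $\eta=1/m$ and rational paths with $\ell_\gamma\le\ell(x_i,x_j)+\eta$. Then
$$W':=\sum_{i,j}\pi_{ij}\int\rho_{ij}\le W(Q_m,R)+2\eta.$$
Consider the intensities $\lambda_{ij}=\min(1,b/W')\,\rho_{ij}$. They use $\min(W',b)$ queries on average, and the integral in (6) has $\pi$-average $\psi_b(W')$. Here $\psi_b$ is nondecreasing and 1-Lipschitz. By (6) and (7), the mean log payoff is at least $V_m-4/m$.

Removing the conditioning multiplies both means by $Q(B_m)$. Approximate $F$ and $\tilde F$ by rational stochastic matrices with the same zeros, and each $\lambda_{ij}$ uniformly by rational step functions. This changes both means arbitrarily little, and $\log S$ is integrable under $Q$.

Finally, guard the bet with a rational $\omega<1$. For fine enough approximations, the mean number of queries is below $b$. More than $J$ queries are needed with probability $O(1/J)$, and the log payoff is then $-\log J$. As $J\to\infty$, the mean log payoff therefore has lower limit at least $\omega\,\mathbb E_Q\log S$. We conclude that
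$$\sup\{\mu_j:\kappa_j<b\}\ge\omega\,Q(B_m)(V_m-4/m).$$
Let $\omega\to1$ and $m\to\infty$, and apply Proposition 3. ∎

### A.4 Proofs of Main Theorems

**Proof of Theorem 1.** We use Theorem 2, which is proved independently below.

*Budget and validity:* Step 1 saves at least $3k^7$ queries, step 2 spends at most $k^7$, and step 4 never overdraws. The bet and the decision to stake are fixed before each round. By Proposition 4, the wealth is a test supermartingale.

*Positivity:* Suppose that $G(b)=0$. By Pinsker's inequality, there are admissible pairs with $\Delta_n\to0$ and $P_{u+f_n}\to Q$ in total variation. By (1), the oscillation of $f_n$ on each ball tends to zero. So $Q$ is proportional to $P$ on each ball, and $Q=P$.

*One epoch:* For $k\ge2/b$, put
$$a_k=\max\{\mu_j:j\le k,\ \kappa_j\le b-2/k\}.$$
By Proposition 4, $\lim_ka_k\ge G(b)$. In epoch $k$, log payoffs lie in $[-\log k,\log k]$ and query counts lie in $[0,k]$. Both intervals have length at most $k$.

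By (F4), all estimates in step 2 are accurate to $1/k$, except with probability $4ke^{-2k}$. The selected bet then has $\kappa_j\le b$ and $\mu_j\ge a_k-2/k$.

Step 4 starts with at least $2k^7$ unused queries. A round is sat out only if some centered partial sum of query counts exceeds $k^7$. By (F4), this has probability at most $e^{-2k^4}$. The same bound applies to the event that the average of $k^8$ log payoffs falls below $\mu_j-1/k$. Thus, except with probability $6ke^{-2k}$, epoch $k$ adds at least $k^8(a_k-3/k)$ to the log wealth.

*All epochs:* Let $k^*$ be the last epoch in which this fails, or zero if there is none. It has finite moments of all orders. Epoch $k$ lasts $(1+o(1))k^8$ rounds and ends at time $(1+o(1))k^9/9$. During it, the log wealth moves by at most $k^8\log k=o(k^9)$. Summing over epochs, for each $a<G(b)$ there is a constant $c_a$ such that
$$\log\mathcal K_t\ge at-c_a(1+k^*)^{10}\quad\text{for all }t.$$
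Hence $\liminf_t t^{-1}\log\mathcal K_t\ge G(b)$ almost surely. For $a>0$, we also get
$$\mathbb E[\tau_\alpha]\le1+\frac{\log(1/\alpha)+c_a\,\mathbb E(1+k^*)^{10}}{a}.$$
Let $\alpha\to0$ and then $a\to G(b)$. Theorem 2 supplies the matching bounds. ∎

**Proof of Theorem 2.** We may assume that $G(b)<\infty$. Take an admissible pair with $\mathrm{KL}(Q\|P_{u+f})<\infty$, and put
$$\Gamma_n=\sum_{i\le n}\log\frac{dQ}{dP_{u+f}}(X_i).$$
Proposition 2 and a change of measure give
$$\mathbb E^u_Q\big[E\,e^{-\Delta M-\Gamma_N}\big]\le1.\tag{8}$$
Jensen's inequality and Wald's identity then yield
$$\mathbb E^u_Q[\log E]\le\mathbb E^u_Q[N]\,\mathrm{KL}(Q\|P_{u+f})+\Delta\,\mathbb E^u_Q[M].$$
Using $\mathbb E^u_Q[M]\le b\,\mathbb E^u_Q[N]$ and taking the infimum proves (i).

For (ii), apply (8) with $E=\mathcal K_t$, $N=t$ and $M\le bt$. By Markov's inequality and the Borel–Cantelli lemma, almost surely
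$$\log\mathcal K_t\le\Gamma_t+bt\Delta+2\log t\quad\text{for all large }t.$$
Apply the strong law of large numbers along a minimizing sequence of pairs. ∎

**Proof of Corollary 1.** Let $f$ be smooth and bounded, and let $\theta\in(0,1)$. With no certificate to respect, the construction of $\phi_k$ in Proposition 2 applies to $g=f/\theta$. It gives $\mathbb E^u_{P_{u+f}}[E(1-\theta)^M]\le1$. Letting $\theta\to0$ yields $\mathbb E^u_{P_{u+f}}[E]\le1$.

The densities of such laws $P_{u+f}$ are $L^1$-dense among all probability densities. Take a sequence converging almost everywhere to the density of $Q$, and apply Fatou's lemma. ∎

**Proof of Theorem 3.** The budget is respected as before. Under $P_{u_\vartheta}$, the process $\mathcal K^\vartheta_t\ge\mathcal K^C_t$ is a test supermartingale.

*Upper bound:* Adding a smooth bounded function to $u$, with $T$ fixed, gives another family of models. These are the only perturbations used in Proposition 2. So the proof of Theorem 2 applies to each $u_\vartheta$, and bounds the growth of any valid process by $\inf_\vartheta G_\vartheta(b)$.

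*One bet for all parameters:* Choose the grids so that every $u_\vartheta$ oscillates by at most $1/m$ on each cube. Let $P_{m,\vartheta}$ and $V_m(\vartheta)$ be the objects of Section A.1 for $u_\vartheta$. The normalizing constant cancels in
$$\mathrm{KL}(Q_m\|P_{m,\vartheta})-\mathrm{KL}(R\|P_{m,\vartheta}),$$
so this difference is affine in $\vartheta$ and concave in $R$. By (F3), a single $R$ with $W(Q_m,R)\le b$ makes it at least $\min_\vartheta V_m(\vartheta)=:V_m(\vartheta_m)$ for every $\vartheta$.

The bet built from $R$ in Proposition 4 does not depend on $\vartheta$. Under $Q$ its log payoff is bounded uniformly in $\vartheta$, so the approximations there are uniform.

Along any subsequence with $\vartheta_m\to\vartheta$, the functions $u_{\vartheta_m}$ converge locally uniformly to $u_\vartheta$. The proof of Proposition 3 then applies unchanged, and gives $\liminf_m V_m(\vartheta_m)\ge G_\vartheta(b)$ along that subsequence. By compactness of $\Theta$,
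$$\sup\Big\{\min_\vartheta\mu_j(\vartheta):\kappa_j<b\Big\}\ge\inf_\vartheta G_\vartheta(b).$$

*Uniform concentration:* Each log payoff is a fixed nondecreasing function of $Y_0+\langle\vartheta,Y\rangle$, where the random pair $(Y_0,Y)$ does not depend on $\vartheta$. Its superlevel sets are half-spaces, which have VC dimension at most $d'+2$. Integrate over levels and apply (F4) with $z=k^{-2}$. The averages in steps 2 and 4 are then accurate to $1/k$ uniformly in $\vartheta$, except with probability at most a polynomial in $k$ times $e^{-k/32}$. The epoch argument of Theorem 1 now gives the lower bound on the growth rate.

Finally, let $b\ge2$. If $\mathrm{KL}(Q\|P_{u_\vartheta})$ is finite, it equals $G_\vartheta(b)$ by Theorem 5. If it is infinite, it stays infinite under bounded tilts, so $G_\vartheta(b)=\infty$. ∎

**Proof of Theorem 4.** Fix $\eta\in(0,1/2)$ and put $D=H/b$. Constants in $O(\cdot)$ depend only on $b$ and $H$.

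*A Lipschitz tilt:* The pair $(0,0)$ has value at most $H$ in Definition 1. Hence some pair $(f_0,\Delta)$ with $|f_0|\le\Delta\le D$ is within $\eta$ of $G(b)$. Put $z=\log\int e^{f_0}dP$, and let $f$ be $z+\log(dQ/dP)$ clipped to $[-\Delta,\Delta]$.

At each point, $f$ minimizes $s\mapsto e^{s-z}-s\,dQ/dP$ over $[-\Delta,\Delta]$. Using $\log y\le z-1+ye^{-z}$, we obtain
$$\log\int e^fdP-\int f\,dQ\le z-1+\int e^{f-z}dP-\int f\,dQ\le z-\int f_0\,dQ.$$
So $(f,\Delta)$ is also within $\eta$ of $G(b)$, and $f$ is $\Lambda$-Lipschitz.

*The random model:* Use Proposition 1 with cubes of side $h=\eta^2/(\Lambda\sqrt d)$, and let $f_C$ be the value of $f$ at the center of $C$. Then
$$P(C),\,Q(C)\le\delta:=(\Lambda h)^d\le\eta^2/n,\qquad|f-f_C|\le\eta\ \text{ on }C.$$
Let $\chi_0:\mathbb R\to[0,1]$ be smooth and 1-periodic. Choose it to vanish near the integers, to equal one at distance at least $\eta/(2d)$ from them, and to have $r$-th derivative bounded by $(d/\eta)^r$ times a constant depending only on $r$. Put
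$$\chi(x)=\prod_{l\le d}\chi_0\big((x_l-y_l)/h\big),$$
where $y$ is the offset of the grid. Averaging over $y$ shows that some offset has $(P+Q)\{\chi<1\}\le2\eta$.

Since $\eta e^{-D}\le\xi\le e^D/\eta$, the chain rule bounds each partial derivative of $\log\xi$ of order $r$ by $c_r(\Lambda d^{3/2})^r$. Here $c_r$ depends only on $r$, $\eta$ and $D$. The procedure is therefore valid for every realization of $u'$.

*The bound:* We have $|\log\bar\xi-f|\le\eta$ where $\chi=1$, and $|\log\bar\xi-f|\le2D$ elsewhere. Hence
$$\mathrm{KL}(Q\|\bar P)\le\mathrm{KL}(Q\|P_{u+f})+O(\eta).$$
Change measure to $Q$ in (3) and apply Jensen's inequality. By Proposition 1 and $\mathbb E_Q[I]\le n^2\delta$,
$$\frac{\mathbb E^u_Q[\log E]}n\le\mathrm{KL}(Q\|\bar P)+b\Delta+b\log\frac1{1-\eta}+Dn\delta+\frac{(1+b)\,n\delta e^{2D}}\eta\le G(b)+O(\eta).$$
It remains to choose $\eta$ small in terms of $(b,\varepsilon,H)$. ∎

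**Proof of Theorem 5.** *The right side of (2) is at most $G(b)$:* Take an admissible pair with $\mathrm{KL}(Q\|P_{u+f})<\infty$, and shift $f$ so that $\int e^fdP=1$. Then $f$ is $Q$-integrable, and
$$\int f\,dQ=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P_{u+f}).$$
For any $R$ with $W(Q,R)<\infty$, condition (1), (F1) and the definition of $\psi_b$ give
$$\int f\,dQ\le\int f\,dR+\theta(\Delta)W(Q,R)\le\mathrm{KL}(R\|P)+\psi_b(W(Q,R))+b\Delta.$$
Rearrange, and take the infimum over admissible pairs.

*The value $G(b)$ is attained:* Each $p_i$ is within a factor $e^{2/m}$ of $P(C_i)/P(B_m)$. The chain rule and the data processing inequality therefore give
$$\mathrm{KL}(Q_m\|P_m)\le\frac{\mathrm{KL}(Q\|P)}{Q(B_m)}+\frac2m.\tag{9}$$
Let $R_m$ attain $V_m$. Since $V_m\ge0$, the sequence $\mathrm{KL}(R_m\|P_m)$ is bounded. For every set $A$,
$$R_m(A)\log\frac1{P_m(A)}\le\mathrm{KL}(R_m\|P_m)+\log2.$$
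As $(P_m)$ is tight, so is $(R_m)$. Let $R$ be a weak limit point.

The function $\psi_b$ is nondecreasing and lower semicontinuous. By (9), (F1) and (F2), the objective in (2) at $R$ is at least $\liminf_mV_m$. By Proposition 3, this is at least $G(b)$, which proves (2).

*The threshold:* Since the maximum is attained, $G(b)=\mathrm{KL}(Q\|P)$ holds exactly when some $R$ has $\mathrm{KL}(R\|P)=0$ and $\psi_b(W(Q,R))=0$. This means $R=P$ and $W(Q,P)\le b$. ∎
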